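\documentclass[11pt,twoside]{article}
\usepackage[mathscr]{eucal}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\brc}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\def\bbr{{\mathbb R}}
\def\bbh{{\mathbb H}}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\e{\varepsilon}
\def\g{\gamma}
\def\G{\Gamma}
\def\l{\lambda}
\def\k{\kappa}
\def\z{\zeta}
\def\H{{\mathscr H}}
\def\E{{\mathbf E}}
\def\PP{{\mathbf P}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[teo]{Remark}

\title{On shifted small balls for symmetric stable measures\\ in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a symmetric $\a$-stable measure, $0<\a<2$, with an arbitrary
spectral measure. We prove that the ratio of the probabilities of a shifted
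and a centred small ball has a limit, that the limit does not depend on the
norm, and that it is positive exactly when the shift belongs to a certain
Hilbert space. For Hilbert balls of a given small radius we bound the ratio
from above for all centres, and from below in a range of centres of optimal
order, with constants depending only on $\a$. For $\a>1/2$ the space and the
bounds are expressed by ellipsoids, which are found from the spectral measure
by a fixed point equation. For every $\a\le1/2$ this description can fail.
\end{abstract}

\section{Introduction}

The question studied here has waited for a long time. It goes back to a remark
in a preprint written by V.~Paulauskas in 1977 and made generally available
only in 2009 \cite{P}. Paulauskas estimated the probability of a ball
$S_\e(a)$, with centre $a$ and small radius $\e$, for two classes of stable
measures in a Hilbert space: those with independent coordinates and the
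sub-Gaussian ones. He noted that his upper bounds, unlike the Gaussian bounds
of Hoffmann-J{\o}rgensen, do not show the dependence on the centre. Among the
difficulties of the stable case he named two: there is no formula for the
density, and in general no rotation makes the coordinates independent. For the
sub-Gaussian class he also suggested placing the spectral measure on an
ellipsoid instead of the unit sphere. We shall see that this suggestion leads
to an answer to the question about the centre.

For a centred Gaussian measure the answer is classical \cite{Bor,HSD}. The
ratio
\begin{align}\label{ratio}
\mu(S_\e(a))/\mu(S_\e(0))
\end{align}
tends to $\exp\{-|a|^2/2\}$, where $|a|$ is the Cameron--Martin norm. Minus the
logarithm of such a limit is called the Onsager--Machlup functional. For stable
measures most of the later work concerns centred balls, see \cite{LL,ALL}.
Strictness of Anderson's inequality was studied in \cite{LRZ}, and admissible
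shifts in \cite{Z}. Shmileva \cite{Sh} estimated shifted uniform balls for the
stable L\'evy process with $\a>1$. Her estimates are on the logarithmic scale,
and a fixed centre does not enter their main term. The closest result is that
of Ayanbayev, Klebanov, Lie and Sullivan \cite{AKLS}, who found the limit of
\eqref{ratio} for a class of product measures in weighted $l_p$ norms. For a
general spectral measure, as far as we know, even the existence of the limit
was open.

We treat all symmetric stable measures with $0<\a<2$. Theorem \ref{limit} shows
that the limit exists, is the same for all norms, and equals the limit of the
ratios of finite-dimensional densities. Theorem \ref{space} shows that it is
positive exactly on a Hilbert space, and that in terms of the norm of this
space it lies between $\exp\{-|a|^2/2\}$ and $(1+c|a|^2)^{-(1+\a)/2}$. Neither
bound can be improved, apart from the value of $c$. For many measures the limit
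vanishes at every $a\ne0$, and then one wants to know how far the centre of a
ball of a given radius can be moved. Theorem \ref{radius} answers this for
Hilbert balls: the ratio \eqref{ratio} stays away from zero if and only if the
centre stays bounded in a Hilbert norm depending on $\e$. Finally, Theorem
\ref{spectral} computes all these norms from the spectral measure, up to
constants, when $\a>1/2$, and shows that the restriction $\a>1/2$ is sharp.

The proofs use the well-known representation of a stable measure as a mixture
of Gaussian ones (see \cite{LL,ALL}). We weight the mixture by a determinant
and apply the FKG inequality \cite{FKG}. Association of mixing variables was
used for correlation inequalities in \cite{ENT}, and the FKG property of
determinant weights appears in the study of gradient fields \cite{Bu}.
Inequality \eqref{gin} below is of a known type, see \cite{Gi,RS,Pr}. Our fixed
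point equation is an infinite-dimensional form of the equation for the Lewis
position \cite{Le}, and we solve it by the iteration of \cite{CP}. For $\a\ge1$
and in finite dimension, the comparison of ellipsoids in Theorem
\ref{spectral} is related to the work \cite{Ba,Mi} on subspaces of $L_\a$. Our
main new tools are Lemma \ref{upper} and part (c) of Lemma \ref{fkg}, which
says that one half of the stability property survives the weighting.

\section{Results}

We identify the Hilbert space $\bbh$ with $l_2$, with norm $\norm{\cdot}$,
scalar product $(\cdot,\cdot)$ and basis $(e_i)$. The projection onto the first
$n$ coordinates is $\pi_n$. As in \cite{P}, $S_r(a)$ is the closed ball,
$S_r=S_r(0)$, $U_1$ is the unit sphere and $D_r=\{x:\sup_i|x_i|\le r\}$. Let
$0<\a<2$ and let $\mu$ be a symmetric $\a$-stable measure. Its characteristic
function (ch.f.) is
\begin{align}\label{chf}
\widehat\mu(y)=\exp\brc{-\frac12\int_{U_1}|(s,y)|^\a\,\G(ds)},
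\end{align}
where the spectral measure $\G$ is finite \cite{Li}. We assume that $\mu$ is
not concentrated on a proper closed subspace; for an infinite-dimensional
measure this is achieved by passing to its support. Then the image of $\mu$
under $\pi_n$ has a bounded continuous density $p_n$, and $p_n(0)>0$. The
letters $c,C$ denote positive constants which depend only on $\a$ and may
change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$.

Let $\{x_j\}$ be a Poisson process in $\bbh$ with intensity
$$
\Pi(dx)=k_\a r^{-1-\a}dr\,\G(ds),\qquad x=rs,
$$
where $k_\a\int_0^\infty(1-e^{-r^2/2})r^{-1-\a}dr=1/2$. The operator
$A=\sum_jx_j\otimes x_j$ is a.s. of trace class, and
$\E e^{-(Ay,y)/2}=\widehat\mu(y)$. Thus $\mu=\E\g_A$, where $\g_A$ is the
centred Gaussian measure with covariance $A$. Monotonicity of functions of $A$
refers to the order of quadratic forms, and continuity to the trace norm.

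For an orthogonal projection $P$ and $\d>0$ we put
\begin{gather*}
\psi(x)=\exp\brc{-\norm{Px}^2/(2\d)},\qquad
\Delta(A)=\det(I+\d^{-1}PAP)^{-1/2},\\
q(a)=\big((\d I+PAP)^{-1}Pa,Pa\big).
\end{gather*}
Both $\Delta$ and $q(a)$ are bounded, continuous and decreasing in $A$, and
\begin{align}\label{rank}
\Delta(A+v\otimes v)=\Delta(A)\,(1+q(v))^{-1/2}.
\end{align}
Completing the square, we obtain for Borel $h\ge0$
\begin{align}\label{square}
\int h(x-a)\psi(x-a)\,\g_A(dx)=\Delta(A)\,e^{-q(a)/2}\int h(x-b)\,\g_{A'}(dx),
\end{align}
where $b=a-AP(\d I+PAP)^{-1}Pa$ and $A'=A-AP(\d I+PAP)^{-1}PA$. The operator
$A'$ increases with $A$, because
$$
(A'y,y)=\min_{z\in P\bbh}\brc{(A(y-z),y-z)+\d\norm z^2}.
$$
Let $\PP_{P,\d}$ be the probability with density $\Delta(A)/\E\Delta(A)$, and
$\E_{P,\d}$ its expectation. We define
\begin{align}\label{defR}
R_{P,\d}(a)=\frac{\int\psi(x-a)\,\mu(dx)}{\int\psi(x)\,\mu(dx)}
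=\E_{P,\d}\,e^{-q(a)/2},\qquad |a|_{P,\d}^2=\E_{P,\d}\,q(a).
\end{align}
So $|a|^2_{P,\d}$ is a quadratic form, equal to minus the second derivative of
$R_{P,\d}(ta)$ at $t=0$. The index $P$ is omitted if $P=I$, and is replaced by
$n$ if $P=\pi_n$.

\begin{lem}\label{fkg}
Let $f,g$ be bounded continuous increasing functions of $A$. Then
\begin{enumerate}
\item[(a)] $\E_{P,\d}\,fg\ge\E_{P,\d}f\cdot\E_{P,\d}\,g$;
\item[(b)] $\E_{P,\d}f(A/\d)$ is a non-increasing function of $\d$;
\item[(c)] if $A_1,A_2$ are independent and distributed as $A$ under
$\PP_{P,\d}$, then the expectation of $f(A_1+A_2)$ does not exceed
$\E_{P,\d}f(2^{2/\a}A)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take Borel maps $\phi_m:\bbh\to\bbh$ with finitely many values, such that
$\phi_m(x)\to x$ and $\norm{\phi_m(x)}\le2\norm x$. The operators
$\sum_j\phi_m(x_j)\otimes\phi_m(x_j)$ converge a.s. to $A$ in trace norm. Each
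of them has the form $A(n)=\sum_{i\le k}n_i\,v_i\otimes v_i$ with independent
Poisson variables $n_i$. We prove inequalities in this discrete model and then
let $m\to\infty$.

The FKG inequality \cite{FKG} says that increasing functions are non-negatively
correlated under a probability $w>0$ on ${\mathbb Z}_+^k$, provided that
$w(n+e_i)/w(n)$ is non-decreasing in $n_j$ for $j\ne i$. By \eqref{rank}, a
product of Poisson weights multiplied by $\Delta(A(n))$ has this property. This
proves (a).

Before weighting, $A/\d$ is distributed as the operator built from the
intensity $\d^{-\a/2}\Pi$, and the weight is a fixed function of $A/\d$. If the
intensity is multiplied by $t>1$, then $w(n)$ is multiplied, up to
normalization, by the increasing function $t^{n_1+\dots+n_k}$. So (b) also
follows from the FKG inequality.

To prove (c), let $\widetilde\Delta$ be the weight with $2^{2/\a}\d$ in place
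of $\d$. In the discrete model take two independent unweighted copies $n',n''$
and put
$$
J(n)=\E\big[\Delta(A(n'))\Delta(A(n''))\,\big|\,n'+n''=n\big].
$$
Given $n'+n''$, each point is assigned to one of the copies by a fair coin. The
factor $(1+q(v))^{-1/2}$ in \eqref{rank} increases with $A$ and with $\d$.
Hence, whichever copy receives an additional point $v_i$, the product of the
two weights is multiplied by at most
$\widetilde\Delta(A(n+e_i))/\widetilde\Delta(A(n))$. Therefore
$J(n)/\widetilde\Delta(A(n))$ is decreasing. The FKG inequality for the law of
$n'+n''$ weighted by $\widetilde\Delta$ gives
$\E Jf/\E J\le\E\widetilde\Delta f/\E\widetilde\Delta$. In the limit we obtain,
for unweighted independent copies $A_1,A_2$,
$$
\frac{\E\,\Delta(A_1)\Delta(A_2)f(A_1+A_2)}{\E\,\Delta(A_1)\Delta(A_2)}
\le\frac{\E\,\widetilde\Delta(A_1+A_2)f(A_1+A_2)}{\E\,\widetilde\Delta(A_1+A_2)}.
$$
Here $A_1+A_2$ is distributed as $2^{2/\a}A$, and
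$\widetilde\Delta(2^{2/\a}A)=\Delta(A)$. This proves (c).
\end{proof}

We call a function $h\ge0$ unimodal if it is bounded, continuous and even, and
the sets $\{h\ge t\}$ are convex. Anderson's inequality \cite{An} states that
then $\int h(x-b)\g_A(dx)\le\int h\,d\g_A$ for every $b$. Consequently
$\int h\,d\g_A$ decreases in $A$.

\begin{lem}\label{upper}
For every unimodal $h$ and every $a\in\bbh$,
$$
\int h(x-a)\psi(x-a)\,\mu(dx)\le R_{P,\d}(a)\int h\psi\,d\mu .
$$
In particular, $R_{P,\d}(a)$ decreases and $|a|_{P,\d}$ increases when $P$
increases or $\d$ decreases.
\end{lem}

\begin{proof}
By \eqref{square} and Anderson's inequality the left side is at most
$$
\E\Delta\cdot\E_{P,\d}\Big[e^{-q(a)/2}\int h\,d\g_{A'}\Big].
$$
The two factors in the brackets are continuous in $A$; the first increases and
the second decreases. We apply Lemma \ref{fkg}(a), and then \eqref{square} with
$a=0$. If $\psi_1$ corresponds to $P_1\ge P$ and $\d_1\le\d$, then
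$h=\psi_1/\psi$ is unimodal, and so $R_{P_1,\d_1}\le R_{P,\d}$. Comparing
second derivatives at zero we get the statement about $|a|_{P,\d}$.
\end{proof}

Clearly $R_{n,\d}(a)\to p_n(\pi_na)/p_n(0)$ as $\d\to0$, and
$R_{n,\d}(a)\to R_\d(a)$ as $n\to\infty$. By monotonicity the following two
decreasing limits exist and coincide:
\begin{align}\label{R}
R(a):=\lim_{n\to\infty}\frac{p_n(\pi_na)}{p_n(0)}=\lim_{\d\to0}R_\d(a).
\end{align}

\begin{teo}\label{limit}
Let $0<\a<2$ and $a\in\bbh$. For every symmetric Borel set $K$,
\begin{align}\label{borell}
\mu(a+K)\ge R(a)\,\mu(K).
\end{align}
If $K_\e$ are closed convex symmetric sets of positive measure and
$\sup_{x\in K_\e}|x_i|\to0$ as $\e\to0$ for each $i$, then
\begin{align}\label{om}
\lim_{\e\to0}\frac{\mu(a+K_\e)}{\mu(K_\e)}=R(a).
\end{align}
In particular this holds for $K_\e=S_\e$ and for $K_\e=D_\e$.
\end{teo}

\begin{proof}
Since $q$ is a quadratic form,
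$e^{-q(x+a)/2}+e^{-q(x-a)/2}\ge2e^{-q(x)/2}e^{-q(a)/2}$. Both factors on the
right increase with $A$. We take $\E_{n,\d}$, use Lemma \ref{fkg}(a) and let
$\d\to0$. This gives, for $x\in\bbr^n$,
\begin{align}\label{gin}
p_n(x+\pi_na)+p_n(x-\pi_na)\ge2p_n(x)\,\frac{p_n(\pi_na)}{p_n(0)}.
\end{align}
Integrating against a bounded continuous even function $h\ge0$ on $\bbh$ and
letting $n\to\infty$, we get $\int h(x-a)\mu(dx)\ge R(a)\int h\,d\mu$. The
functions $h_m(x)=(1-m\,{\rm dist}(x,K))_+$ yield \eqref{borell} for closed
$K$. Inner regularity extends it to Borel sets.

For $K=K_\e$ the functions $h_m$ are unimodal. Lemma \ref{upper} with $P=\pi_n$
gives, as $m\to\infty$,
$$
\mu(a+K_\e)\inf_{x\in K_\e}\psi(x)\le R_{n,\d}(a)\,\mu(K_\e).
$$
For fixed $n$ and $\d$ the infimum tends to $1$. So the upper limit of the
ratio in \eqref{om} is at most $\inf_{n,\d}R_{n,\d}(a)=R(a)$. Together with
\eqref{borell} this proves \eqref{om}.
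\end{proof}

\begin{remark}\label{banach}
The theorem covers the balls of any separable Banach space $E$ carrying a
symmetric stable measure with full support. Choose functionals $f_k$ with
$\norm x_E=\sup_k|f_k(x)|$ and embed $E$ into $l_2$ by $jx=(2^{-k}f_k(x))_k$.
The ball with centre $a$ and radius $\e$ is the preimage of $ja+\e K$, where
$K=\{z\in\overline{jE}:|z_k|\le2^{-k},\ k\ge1\}$, and \eqref{om} applies in
$\overline{jE}$. By \eqref{borell} the limit is the infimum of the ratios over
all symmetric Borel sets of positive measure. Hence it does not depend on the
norm.
\end{remark}

Next we find where $R$ is positive. For this we show that the weighted law of
$q(a)$ has only one scale.

\begin{lem}\label{scale}
Write $|a|=|a|_{P,\d}$. For all $P,\d,a$ we have
$\E_{P,\d}\,q(a)^p\asymp|a|^{2p}$ for $p=\a/2$ and $p=2$, and
$$
e^{-|a|^2/2}\le R_{P,\d}(a)\le(1+c|a|^2)^{-(1+\a)/2}.
$$
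\end{lem}

\begin{proof}
The lower bound is Jensen's inequality. For the rest we may assume that $Pa=te$
with $t>0$ and $\norm e=1$. Put
$$
\b(\d,A)=\frac1{q(e)}=\min\brc{\d\norm y^2+(Ay,y):\ y\in P\bbh,\ (e,y)=1}.
$$
Let $P'=P-e\otimes e$ and $\E'=\E_{P',\d}$. By the Schur complement formula,
the weight $\Delta$ for $P$ equals the weight for $P'$ multiplied by
$(\d/\b)^{1/2}$. Hence
\begin{align}\label{schur}
\E_{P,\d}f=\E'\b^{-1/2}f\big/\E'\b^{-1/2}.
\end{align}
The function $\b$ is increasing, homogeneous and superadditive in the pair
$(\d,A)$. As $2^{2/\a}\ge2$,
$$
\b(2^{2/\a}\d,A_1+A_2)\ge\b(\d,A_1)+\b(\d,A_2).
$$
Choose $\l>0$ so that $\xi=\l\b(\d,A)$ satisfies $\E'e^{-\xi}=e^{-1}$, and put
$L(u)=\E'e^{-u\xi}$. We apply Lemma \ref{fkg}(c), with $P'$ in place of $P$, to
the function $-\exp\{-u\l\b(2^{2/\a}\d,\cdot)\}$ and obtain
$$
L(2^{2/\a}u)\le L(u)^2,\qquad u>0.
$$
We iterate this in both directions from $L(1)=e^{-1}$. Since $L$ decreases,
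\begin{align}\label{L}
L(u)\le\exp\{-u^{\a/2}/2\}\quad(u\ge1),\qquad 1-L(u)\le2u^{\a/2}\quad(u\le1).
\end{align}
For $p>0$ the moment $\E'\xi^{-p}$ is a constant multiple of
$\int_0^\infty u^{p-1}L(u)du$, and $L\ge e^{-1}$ on $[0,1]$. So this moment is
bounded above and below by positive constants depending only on $\a$ and $p$.
Now $q(a)=z/\xi$ with $z=t^2\l$. By \eqref{schur},
$\E_{P,\d}\,q(a)^p\asymp z^p$ for $p=\a/2,1,2$. In particular $|a|^2\asymp z$,
and the statement about moments follows.

We have $u^{-1/2}e^{-1/(2u)}\le C(1-e^{-u})$ for $u>0$. Taking $u=\xi/z$ and
using \eqref{schur} and \eqref{L}, we get for $z\ge1$
$$
R_{P,\d}(a)\le C\,\E'\xi^{-1/2}e^{-z/(2\xi)}\le Cz^{-1/2}(1-L(1/z))
\le C|a|^{-1-\a}.
$$
On the other hand, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\begin{align}\label{taylor}
R_{P,\d}(a)\le1-|a|^2/2+C|a|^4 .
\end{align}
Since $R_{P,\d}$ decreases along rays, it follows that
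$R_{P,\d}(a)\le1-c\min(1,|a|^2)$. This estimate for bounded $|a|$ and the
previous one for large $|a|$ give the upper bound.
\end{proof}

Put $|a|_0=\lim_{\d\to0}|a|_\d\in[0,\infty]$ and $\H_\mu=\{a:|a|_0<\infty\}$.

\begin{teo}\label{space}
Let $0<\a<2$. Then $(\H_\mu,|\cdot|_0)$ is a Hilbert space, possibly $\{0\}$,
continuously embedded in $\bbh$, and for all $a\in\bbh$
\begin{align}\label{two}
\exp\brc{-|a|_0^2/2}\le\lim_{\e\to0}\frac{\mu(S_\e(a))}{\mu(S_\e)}
\le(1+c|a|_0^2)^{-(1+\a)/2}.
\end{align}
Thus the limit is positive if and only if $a\in\H_\mu$. For every such $a$ the
shift of $\mu$ by $a$ is equivalent to $\mu$.
\end{teo}

\begin{proof}
The bounds follow from \eqref{R}, Theorem \ref{limit} and Lemma \ref{scale}. As
an increasing limit of continuous Hilbert norms, $|\cdot|_0$ is lower
semicontinuous and satisfies the parallelogram law on $\H_\mu$. Moreover
\begin{align}\label{coerc}
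|a|_0^2\ge|a|_\d^2\ge\norm a^2\,\E_\d(\d+\norm A)^{-1}.
\end{align}
So a Cauchy sequence in $\H_\mu$ converges in $\bbh$, and by lower
semicontinuity it converges in $\H_\mu$ as well.

Lemma \ref{fkg}(a) with the zero projection applies to the unweighted law. The
functions $\det(I+A/\d)^{-1/2}$ and $((\d I+A)^{-1}a,a)$ both decrease, so
$\E((\d I+A)^{-1}a,a)\le|a|_\d^2$. Letting $\d\to0$, we see that any
$a\in\H_\mu$ belongs a.s. to the Cameron--Martin space $A^{1/2}\bbh$ of $\g_A$.
Then $\g_A$ is a.s. equivalent to its shift by $a$, and the same holds for
$\mu=\E\g_A$.
\end{proof}

We turn to balls of a fixed radius. Let $P=I$ and $B=(\d I+A)^{-1}$, so that
$A'=\d AB$ and $b=\d Ba$ in \eqref{square}. Let $\k_i\in[0,1)$ be the
eigenvalues of $AB$, and put
$$
M=\sum_i\k_i,\qquad V=\sum_i\k_i^2,\qquad N(\d)=\E_\d M,\qquad Z(\d)=\E\Delta.
$$
We have
\begin{align}\label{deriv}
\d\,\frac{\partial\log\Delta}{\partial\d}=\frac M2,\qquad
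\d\,\frac{\partial M}{\partial\d}=-(M-V).
\end{align}
Since $V\le M\le-2\log\Delta$, all the products $M^k\Delta$ are bounded, and we
may differentiate under the expectation. By \eqref{square},
$$
\d N(\d)=\int\norm x^2\psi\,d\mu\Big/\int\psi\,d\mu .
$$
This function of $\d$ is continuous and strictly increasing. It ranges from $0$
to $\infty$, because $0$ is in the support of $\mu$ and the second moment of
$\mu$ is infinite. So for each $\e>0$ the equation
\begin{align}\label{saddle}
\d N(\d)=\e^2
\end{align}
has one root $\d=\d(\e)$. By Lemma \ref{fkg}(b) and truncation, $N(\d)$ is
non-increasing. It tends to infinity as $\d\to0$, since $\d Z'/Z=N/2$ and
$Z(\d)\le(2\pi\d)^{n/2}p_n(0)$ for every $n$.

We shall use the Mecke formula \cite[Theorem 4.1]{LP}: for $f\ge0$,
$\E\sum_jf(x_j,A)=\int\E f(x,A+x\otimes x)\,\Pi(dx)$. By \eqref{rank} it gives
\begin{align}\label{mecke}
\E_\d\sum_jf(x_j,A)=\int\E_\d\big[f(x,A+x\otimes x)(1+q(x))^{-1/2}\big]\,\Pi(dx).
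\end{align}
Note that adding $x\otimes x$ to $A$ replaces $Bx$ by $Bx/(1+q(x))$.

\begin{teo}\label{radius}
Let $0<\a<2$, let $\d$ be the root of \eqref{saddle}, and put $N=\e^2/\d$.
Suppose that $N\ge N_0$, where $N_0$ depends only on $\a$; this holds for all
sufficiently small $\e$. Then
\begin{align}
\mu(S_\e(a))&\le C\,(1+|a|_\d)^{-1-\a}\,\mu(S_\e)
&&\text{for all }a\in\bbh,\label{up}\\
\mu(S_\e(a))&\ge c\,\exp\brc{-C|a|_\d^2}\,\mu(S_\e)
&&\text{if }|a|_\d^2\le cN.\label{low}
\end{align}
In particular, for arbitrary centres $a_\e$ the ratio
$\mu(S_\e(a_\e))/\mu(S_\e)$ stays away from zero as $\e\to0$ if and only if
$|a_\e|_{\d(\e)}$ stays bounded.
\end{teo}

\begin{proof}
First we show that $M$ and $V$ are concentrated under $\PP_\d$. By
\eqref{deriv},
$$
0\ge\d N'(\d)=\tfrac12{\rm Var}\,M-\E_\d(M-V),
$$
so ${\rm Var}\,M\le2N$. The functions $V$ and $2M-V=\sum(2\k_i-\k_i^2)$
increase with $A$. By Lemma \ref{fkg}(a) and truncation their covariance is
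non-negative, whence ${\rm Var}\,V\le{\rm Var}(2M)\le8N$. Further,
$M=\sum_jq(x_j)$ and $V=\sum_{i,j}(Bx_i,x_j)^2\ge\sum_jq(x_j)^2$. For $k=1,2$,
formula \eqref{mecke}, integration over $r$ and Lemma \ref{scale} give
\begin{align}\label{lever}
\E_\d\sum_jq(x_j)^k=\int\E_\d\frac{q(x)^k}{(1+q(x))^{k+1/2}}\,\Pi(dx)
\asymp\int\E_\d\,q(s)^{\a/2}\,\G(ds)\asymp\int|s|_\d^\a\,\G(ds).
\end{align}
Hence $\E_\d V\ge2\theta N$ with some $\theta=\theta(\a)>0$. By Chebyshev's
inequality,
\begin{align}\label{conc}
\PP_\d\{V<\theta N\}\le C/N,\qquad\PP_\d\{|M-N|>4\sqrt N\}\le1/8 .
\end{align}

Now apply \eqref{square} with $h={\bf 1}_{S_\e}/\psi$. We obtain
\begin{align}\label{rep}
\mu(S_\e(a))=Z(\d)e^{N/2}\,\E_\d\big[e^{-q(a)/2}w\big],\qquad
w=\E_g\big[e^{(\z-N)/2}{\bf 1}_{\{\z\le N\}}\big].
\end{align}
Here $\z=\sum_i(\sqrt{\k_i}\,g_i-b_i)^2$, the expectation $\E_g$ is over
independent standard normal $g_i$, and the $b_i$ are the coordinates of
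$\sqrt\d\,Ba$ in an eigenbasis of $A$. Note that $\rho:=\sum b_i^2\le q(a)$.
The modulus of the ch.f. of $\z$ is at most
\begin{align}\label{chz}
\prod_i(1+4\k_i^2u^2)^{-1/4}\le\prod_i(1+\k_i^2u^2)^{-1/4}\le(1+u^2)^{-V/4}.
\end{align}
So for $V\ge4$ the density of $\z$ is bounded by $CV^{-1/2}$. As $w\le1$, we
always have $w\le C(1+V)^{-1/2}$. This bound decreases with $A$, and Lemma
\ref{fkg}(a) together with \eqref{conc} gives
\begin{align}\label{wup}
\E_\d\big[e^{-q(a)/2}w\big]\le CR_\d(a)\,\E_\d(1+V)^{-1/2}\le CR_\d(a)N^{-1/2}.
\end{align}

For the lower bound let $|a|_\d^2\le c_0N$, with a small $c_0=c_0(\a)$. If
$N_0$ is large, the event
$$
V\ge\theta N,\qquad|M-N|\le4\sqrt N,\qquad q(a)\le4|a|_\d^2
$$
has $\PP_\d$-probability at least $1/2$. Fix $A$ in this event; then
$V\le M\le2N$ and $\rho\le4c_0N$. For $|\tau|\le1/2$ let $Q_\tau$ be the law of
$\z$ weighted by $e^{-\tau\z/2}$ and normalized. It is a law of the same form,
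with parameters $\k_i'=\k_i/(1+\tau\k_i)$ and $b_i'=b_i/(1+\tau\k_i)$. Its
variance is $\sum(2\k_i'^2+4\k_i'b_i'^2)\asymp N$. Therefore its mean $m(\tau)$
satisfies $-m'(\tau)\asymp N$, while $|m(0)-N|\le4\sqrt N+\rho$. If $c_0$ is
small and $N_0$ is large, there is a $\tau$ with
$$
m(\tau)=N,\qquad|\tau|\le C(\sqrt N+\rho)/N\le1/2 .
$$

The cumulant of order $k\ge2$ of $Q_\tau$ equals
$2^{k-1}(k-1)!\sum(\k_i'^k+k\k_i'^{k-1}b_i'^2)$, which is $O(N)$ for fixed $k$.
So after standardization $Q_\tau$ tends to the normal law as $N\to\infty$,
uniformly in the parameters under consideration. Since $2\k_i'\ge\k_i$, the
last bound in \eqref{chz} holds for $Q_\tau$ too, and it gives an integrable
majorant for the standardized ch.f. By Fourier inversion the standardized
densities converge uniformly. Hence $Q_\tau([N-1,N])\ge cN^{-1/2}$ if $N_0$ is
large. Using Jensen's inequality we get
\begin{align*}
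w&=\E_ge^{-\tau(\z-N)/2}\int_{-\infty}^Ne^{(1+\tau)(z-N)/2}\,Q_\tau(dz)\\
&\ge cN^{-1/2}e^{-\tau(m(0)-N)/2}\ge cN^{-1/2}e^{-C\rho}.
\end{align*}
Consequently
\begin{align}\label{wlow}
\E_\d\big[e^{-q(a)/2}w\big]\ge cN^{-1/2}\exp\brc{-C|a|_\d^2}.
\end{align}
For $a=0$, relations \eqref{rep}, \eqref{wup} and \eqref{wlow} give
$\mu(S_\e)\asymp Z(\d)e^{N/2}N^{-1/2}$. For general $a$ they give, with Lemma
\ref{scale}, the estimates \eqref{up} and \eqref{low}.
\end{proof}

\begin{remark}
The range of centres in \eqref{low} is optimal up to the constant. For
$a=2\e e_n$ we have $|a|_\d^2\le\norm a^2/\d=4N$, whereas
$\mu(S_\e(a))\le\mu\{|x_n|\ge\e\}\to0$ as $n\to\infty$.
\end{remark}

It remains to express the norms $|a|_\d$ through $\G$. For a bounded
non-negative operator $T$ put
$$
\norm a_T^2=\sup_y\brc{2(a,y)-(Ty,y)},\qquad
\Phi(T)=\int_{U_1}\frac{s\otimes s}{\norm s_T^{2-\a}}\,\G(ds).
$$
Thus $\norm a_T=\norm{T^{-1/2}a}$ on $T^{1/2}\bbh$. Outside this subspace
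$\norm a_T=\infty$, and the integrand is taken to be zero. The integrand is
homogeneous of degree $\a$ in $s$, so $\G$ may be replaced by any measure on
$\bbh$ for which \eqref{chf} holds. The map $\Phi$ is increasing, and
$$
\Phi(tT)=t^{1-\a/2}\Phi(T),\qquad\norm{\Phi(T)}\le\G(U_1)\norm T^{1-\a/2}.
$$

\begin{lem}\label{fixed}
For each $\d\ge0$ the equation
\begin{align}\label{lewis}
T=\d I+\Phi(T)
\end{align}
has a largest bounded solution $T_\d$. It is the limit of the iterations
started at a large multiple of $I$, and $T_\d\downarrow T_0$ as
$\d\downarrow0$. If $\d>0$, $k\ge1$, and bounded non-negative operators $T,T'$
satisfy
$$
T\le k(\d I+\Phi(T)),\qquad T'\ge k^{-1}(\d I+\Phi(T')),
$$
then $T\le k^{4/\a}T'$.
\end{lem}

\begin{proof}
If $T^{(m)}\downarrow T$, then $\norm s_{T^{(m)}}\uparrow\norm s_T$, and hence
$\Phi(T^{(m)})\downarrow\Phi(T)$. Let $t$ be not less than the largest root of
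$t=\d+\G(U_1)t^{1-\a/2}$. The iterations started at $tI$ decrease, and their
limit $T_\d$ solves \eqref{lewis}. Every bounded $T$ with $T\le\d I+\Phi(T)$
has norm at most $t$, so it lies below all the iterations and below $T_\d$. In
particular $T_\d$ increases with $\d$. Its limit as $\d\downarrow0$ solves the
equation with $\d=0$ and dominates $T_0$, so it equals $T_0$.

For the last statement let $\l\ge1$ be the least number with $T\le\l T'$. It is
finite because $T'\ge k^{-1}\d I$. Then
$T\le k\l^{1-\a/2}(\d I+\Phi(T'))\le k^2\l^{1-\a/2}T'$, whence
$\l\le k^{4/\a}$.
\end{proof}

The equation $T_0=\Phi(T_0)$ has a geometric meaning. Move the part of $\G$
which lies in $T_0^{1/2}\bbh$ along rays to the ellipsoid
$\{\norm x_{T_0}=1\}$, with the weight $\norm s_{T_0}^\a$ that preserves the
ch.f. The equation says that the operator of second moments of the resulting
measure is $T_0$ again. So $T_0$ gives the largest ellipsoid on which the
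spectral measure is isotropic in this sense.

For $\d>0$ put $N_*(\d)=\int\norm s_{T_\d}^\a\,\G(ds)$. For $t\ge1$ Lemma
\ref{fixed} gives
\begin{align}\label{regular}
T_\d\le T_{t\d}\le tT_\d,\qquad t^{-\a/2}N_*(\d)\le N_*(t\d)\le N_*(\d).
\end{align}
Hence the equation
\begin{align}\label{saddle2}
\d N_*(\d)=\e^2
\end{align}
has exactly one root for each $\e>0$.

\begin{teo}\label{spectral}
{\rm(a)} For $0<\a<2$, $\d\ge0$ and $a\in\bbh$ we have
$|a|_\d\le C\norm a_{T_\d}$.

{\rm(b)} Let $1/2<\a<2$. Then $|a|_\d\asymp\norm a_{T_\d}$ for all $\d\ge0$. In
particular
$$
\lim_{\e\to0}\frac{\mu(S_\e(a))}{\mu(S_\e)}>0
\quad\text{if and only if}\quad a\in T_0^{1/2}\bbh .
$$
Theorem \ref{radius} remains true, with other constants, if $\d$ is the root of
\eqref{saddle2} and $|a|_\d$ is replaced by $\norm a_{T_\d}$.

{\rm(c)} For every $0<\a\le1/2$ there are $\mu$ and $a\notin T_0^{1/2}\bbh$ for
which the limit is positive.
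\end{teo}

\begin{proof}
In (a) and (b) it is enough to compare the norms for $\d>0$ and then let
$\d\to0$. By \eqref{coerc} the operator $\Sigma=\E_\d B$ has a bounded inverse
$W$, and $|a|_\d=\norm a_W$.

(a) From $B=\d B^2+BAB$ and \eqref{mecke} we get
\begin{align*}
(\Sigma a,a)&=\d\,\E_\d\norm{Ba}^2+\int\E_\d\frac{(Ba,x)^2}{(1+q(x))^{5/2}}\,\Pi(dx)\\
&=\d\,\E_\d\norm{Ba}^2+c\int\E_\d\big[(Ba,s)^2q(s)^{\a/2-1}\big]\,\G(ds).
\end{align*}
By the Cauchy--Schwarz and Jensen inequalities,
$\norm{\Sigma a}^2\le\E_\d\norm{Ba}^2$ and
$$
(\Sigma a,s)^2\le\E_\d\big[(Ba,s)^2q(s)^{\a/2-1}\big]\,|s|_\d^{2-\a}.
$$
Putting $a=Wy$ we obtain $W\ge\d I+c\,\Phi(W)$. By Lemma \ref{fixed},
$T_\d\le CW$, which is (a).

(b) Let $Y$ be a random vector in $\bbr^n$ with density proportional to
$e^{-F(y)}$, where
$$
F(y)=\frac\d2\norm y^2+\frac12\int|(s,y)|^\a\,\G(ds).
$$
By Fourier inversion $\E\cos(a,Y)=R_{n,\d}(a)$, so $\E(a,Y)^2=|a|_{n,\d}^2$.
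For $z\in\bbr^n$ the relative entropy of the law of $Y$ with respect to the law
of $Y-z$ is $H(z)=\E[F(Y+z)-F(Y)]$. Using the symmetry of $Y$ and the formula
$|u|^\a=c\int_0^\infty(1-\cos ru)r^{-1-\a}dr$, we find
$$
H(z)=\frac\d2\norm z^2
+c\int\!\!\int_0^\infty\big(1-\cos r(s,z)\big)R_{n,\d}(rs)\,\frac{dr}{r^{1+\a}}\,\G(ds).
$$
We use $1-\cos u\le u^2/2$ and Lemma \ref{scale}. The integral
$\int_0^\infty r^{1-\a}(1+cr^2)^{-(1+\a)/2}dr$ converges precisely when
$\a>1/2$, and so
$$
H(z)\le CG_n(z),\qquad G_n(z):=\d\norm z^2+\int(s,z)^2|s|_{n,\d}^{\a-2}\,\G(ds).
$$
Here the integrand is zero when $(s,z)=0$.

Suppose that $(a,z)=6|a|_{n,\d}>0$. By Chebyshev's inequality the set
$\{y:(a,y)>-3|a|_{n,\d}\}$ has probability at least $8/9$ for $Y$ and at most
$1/9$ for $Y-z$. Pinsker's inequality gives $H(z)\ge2(7/9)^2>1$. By
homogeneity,
$$
(a,z)^2\le C|a|_{n,\d}^2\,G_n(z)\qquad\text{for all }a\in\bbh,\ z\in\bbr^n.
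$$
Fix $z\in\bbr^m$ and let $n\to\infty$. By \eqref{defR} and Lemma \ref{upper},
$|s|_{n,\d}\uparrow|s|_\d$. The integrand in $G_n(z)$ is dominated by that in
$G_m(z)$, which is bounded. Passing to the limit and taking the supremum over
$|a|_\d\le1$, we obtain $W\le C(\d I+\Phi(W))$. By Lemma \ref{fixed},
$W\le CT_\d$, and the norms are equivalent.

Now \eqref{lever} shows that $N(\d)\asymp N_*(\d)$. By \eqref{regular} the
roots of \eqref{saddle} and \eqref{saddle2} are comparable, and so are the
corresponding operators $T_\d$. This proves the last statement of (b).

(c) For $m\ge1$ let $X_m$ be the stable vector in $\bbr^{m+1}$ with the ch.f.
$$
\exp\brc{-\frac12\sum_{i=1}^m\big(|y_i+y_0|^\a+|y_i-y_0|^\a\big)}.
$$
Let $\mu$ be the law of the sequence of independent blocks $2^{-m}X_m$. The
iterations of Lemma \ref{fixed} are diagonal, and symmetric in the coordinates
$1,\dots,m$ of each block. Therefore the $m$-th block of $T_0$ is
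$4^{-m}w_m\,{\rm diag}(2m,2,\dots,2)$, where
$w_m=(2w_m/(1+1/m))^{1-\a/2}$. Thus $w_m\le C$, and the vector
$a_m=2^{-m}\sqrt m\,e_0$ of this block satisfies $\norm{a_m}_{T_0}\ge c$.

By Fourier inversion, the ratio of the densities of the block at $a_m$ and at
$0$ equals $\E\cos(\sqrt m\,\eta_m)\ge1-m\E\eta_m^2/2$. Here $\eta_m$ has
density proportional to $g^m$, with
$$
g(u)=c\int_\bbr\exp\brc{-\tfrac12|y+u|^\a-\tfrac12|y-u|^\a}dy,\qquad g(0)=1 .
$$
Let $f_\a$ be the density with the ch.f. $\exp\{-|u|^\a/2\}$. Then $g(u/2)$ is
the ch.f. of the density proportional to $f_\a^2$, and
$f_\a(x)^2\asymp|x|^{-2-2\a}$ for large $|x|$. So near zero
$$
1-g(u)\asymp|u|^{1+2\a}\quad(\a<1/2),\qquad
1-g(u)\asymp u^2\log(1/|u|)\quad(\a=1/2).
$$
Outside a neighbourhood of zero $g$ is bounded away from $1$, and
$\int u^2g(u)du<\infty$. Laplace's method gives, for large $m$,
$\E\eta_m^2\asymp m^{-2/(1+2\a)}$ in the first case and
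$\E\eta_m^2\asymp(m\log m)^{-1}$ in the second. In both cases
$m\E\eta_m^2\to0$. Choose an infinite set of indices over which the sum of
$m\E\eta_m^2$ is less than $1$, and let $a$ be the sum of the corresponding
$a_m$. Then $\norm a_{T_0}=\infty$, while $R(a)\ge1/2$ by \eqref{R} and
independence of the blocks.
\end{proof}

We close with examples, beginning with the two classes of measures from
\cite{P}. From now on constants may depend on the parameters of the example.

\begin{example}
Let $\widehat\mu(y)=\exp\{-\frac12\sum\l_i|y_i|^\a\}$, where $\l_i>0$ and
$\sum\l_i<\infty$. Then $T_0={\rm diag}(\l_i^{2/\a})$ and
$$
R(a)=\prod_i\frac{f_\a(a_i\l_i^{-1/\a})}{f_\a(0)},\qquad
|a|_0^2=-\frac{f_\a''(0)}{f_\a(0)}\sum_ia_i^2\l_i^{-2/\a},
$$
where the second formula follows from the first by \eqref{taylor} and
\eqref{two}. For Hilbert balls this value of the limit is contained in
\cite{AKLS}. If $a=te_1$ and $t\to\infty$, then $R(a)\asymp|a|_0^{-1-\a}$. If
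$a=tn^{-1/2}\sum_{i\le n}\l_i^{1/\a}e_i$, then $|a|_0$ does not depend on $n$,
and $R(a)\to\exp\{-|a|_0^2/2\}$ as $n\to\infty$. So both bounds in \eqref{two}
are sharp.
\end{example}

\begin{example}
Let $\widehat\mu(y)=\exp\{-\frac12(\Lambda y,y)^{\a/2}\}$, where
$\Lambda={\rm diag}(\l_i)$ with $\l_i$ as above. This is the law of
$\sqrt\eta\,G$, where $G$ has law $\g_\Lambda$ and $\eta$ is an independent
positive $\a/2$-stable variable. We have
$$
\frac{p_n(\pi_na)}{p_n(0)}=\frac1{\E\eta^{-n/2}}\,
\E\Big[\eta^{-n/2}\exp\Big\{-\frac1{2\eta}\sum_{i\le n}\frac{a_i^2}{\l_i}\Big\}\Big].
$$
The weight $\eta^{-n/2}$ drives $\eta$ to zero. Hence, for all $0<\a<2$,
$R(a)=0$ for every $a\ne0$, and $T_0=0$. Yet all shifts from
$\Lambda^{1/2}\bbh$ give equivalent measures, so the last statement of Theorem
\ref{space} has no converse.

Now let $\l_i=i^{-\g}$, $\g>1$, and $\a>1/2$. For large $k$ put
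$$
\d=k^{1-2/\a-\g},\qquad T=\d I+k^{1-2/\a}\Lambda .
$$
The variable $k^{-2/\a}\norm G_T^2=k^{-1}\sum g_i^2/(1+(i/k)^\g)$ has bounded
positive and negative moments of each fixed order as $k\to\infty$. By the
Cauchy--Schwarz inequality,
$\Phi(T)=c\,\E[\norm G_T^{\a-2}\,G\otimes G]\asymp k^{1-2/\a}\Lambda$. Lemma
\ref{fixed} gives $T_\d\asymp T$, and so $N_*(\d)\asymp k$. Thus the norm in
\eqref{up} and \eqref{low} satisfies
\begin{align}\label{exnorm}
|a|_{\d(\e)}^2\asymp k^{2/\a-1}\sum_ia_i^2\min(i,k)^\g,\qquad
k=\e^{-2\a/(2-2\a+\g\a)}.
\end{align}
\end{example}

\begin{example}
Let $\a>1/2$ and let $\mu$ be the law, in $L_2$ on the circle, of the
convolution of a kernel $\varphi$ with symmetric $\a$-stable white noise.
Suppose that the Fourier coefficients satisfy
$|\widehat\varphi(j)|^2\asymp(1+|j|)^{-\g}$, $\g>1$. For translation invariant
$T$ we have $\Phi(T)=\norm\varphi_T^{\a-2}\Lambda$, where $\Lambda$ is the
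multiplier $|\widehat\varphi(j)|^2$. The same choice of $T$ as above gives
\eqref{exnorm} in the trigonometric basis. For $\g=2$, the regularity of the
stable L\'evy process, let $f\ne0$ be a fixed function in the Sobolev space
$W_2^1$. Then $\mu(S_\e(t_\e f))\asymp\mu(S_\e)$ as $\e\to0$ if and only if
$t_\e=O(\e^{1-\a/2})$.
\end{example}

\begin{example}
The space $\H_\mu$ can be large although $\G$ has no atoms. Let $\a>1/2$ and
consider the harmonizable process
$$
X(t)=\int_\bbr e^{itu}f(u)\,{\cal M}(du),\qquad0\le t\le1,
$$
where ${\cal M}$ is rotation invariant complex $\a$-stable white noise and
$f(u)\asymp(1+|u|)^{-\g}$, $\g>1/\a$. We regard complex $L_2[0,1]$ as a real
Hilbert space. Up to a constant factor, \eqref{chf} holds with the image of
$du\,d\theta$, $0\le\theta<2\pi$, under the map
$(u,\theta)\mapsto v=f(u)e^{i(ut+\theta)}$. Put
$(\Lambda y,y)=\int f^2|\widehat y|^2du$. Then $\norm\cdot_\Lambda$ is
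equivalent to the norm of $W_2^\g[0,1]$, and
$$
\frac{cf(u)^2}{\d+f(u)^2}\le\norm v_{\d I+\Lambda}^2\le\norm v_\Lambda^2\le C .
$$
The left inequality follows by testing against $\chi(t)e^{i(ut+\theta)}$ with a
fixed smooth bump $\chi$ in $(0,1)$. The right one follows by extending $v$ to
$\bbr$ with a fixed smooth cut-off. Hence
$c\Lambda\le\Phi(\d I+\Lambda)\le C(\d I+\Lambda)$, and Lemma \ref{fixed} gives
$T_\d\asymp\d I+\Lambda$ uniformly in $\d$. Therefore $\H_\mu=W_2^\g[0,1]$: the
ratio \eqref{ratio} has a positive limit exactly for centres in this Sobolev
space.
\end{example}

\end{document}
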